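# How Many Phases Does Training Order Need? Exact Two-Source Optima in the Plane and an Obstruction in Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a curriculum gain over the best fixed mixture, and how many phases does it need? We study gradient flow on two quadratic sources with a shared optimum. For mirror sources in the plane, Anonymous (2026) determined when balanced mixing is optimal. Far below that boundary they could only bracket the optimal risk, with gaps of up to a factor 3.98 on their grid. We compute the optimum over all measurable schedules throughout their family, and show that two phases attain it.

For *arbitrary* pairs of sources in the plane, we prove that every schedule has a three-phase replacement with the same final error second moment and the same source exposures. Three cannot be lowered to two. In dimension three no fixed number suffices: in a mirror example with a known initial error direction, approaching the optimum takes a number of phases at least linear in the budget.

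Finally, in the planar mirror family with small step size $\eta$ and no label noise, alternating the sources always gains at order $\eta$. We find the optimal coefficient for population gradients in the flow's no-benefit region.

## 1 Introduction

Data curricula usually have a few stages, although the mixture could change at every step. A search over short schedules cannot tell us what this restriction costs. That requires a lower bound for every schedule, together with a short schedule that meets it.

Anonymous (2026) study two mirror sources at an acute angle $\phi$, with error mass one along their bisector and $\varepsilon$ across it. Balanced mixing is optimal at budget $B$ exactly when $\varepsilon\ge e^{-2B\cos\phi}$. Just below this threshold, two phases attain a determinant bound. Further below, the optimum was left open. At $\phi=65^\circ$, $B=8$ and $\varepsilon=0$, their best schedule gains a factor 25.46, while their ceiling is 101.40.

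We close this gap by a change of coordinates. Once its determinant is normalized, the error second moment is a point in a plane, and each fixed mixture moves that point along a straight line. Comparing schedules becomes comparing the graphs of Lipschitz functions. Our results are as follows.

1. **The exact optimum** (Theorem 2). The mirror family has three regimes: two pure phases, two mixed phases, and balance. We give both transition budgets and the optimal risk in each regime.
2. **Three phases for every planar pair** (Theorem 4). No symmetry or alignment is needed, and one replacement serves all evaluation metrics at once.
3. **No such bound in dimension three** (Theorem 7). In an explicit example with rank-one initial moment, any bounded number of phases loses a factor exponential in the budget.
4. **Sharp robustness rates in the mirror family** (Proposition 6 and Theorem 8). Inside the no-benefit region, we find the leading coefficient of the gain from a small cross moment. We also show that small finite steps without label noise allow a gain of order $\eta$, whereas the gains reported for two-phase population-gradient candidates fall roughly like $\eta^2$.

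## 2 Related work

**Curricula and mixture design.** The model, the static comparator, the no-benefit boundary and the determinant bound are due to Anonymous (2026). They explicitly leave open the finite-budget gap, the extent of the attainment interval and the cross-moment coefficient. Mori et al. (2025) derive training protocols from necessary optimality conditions. Rukhovich et al. (2025) and Sweeney (2026) use Lie brackets to predict local effects of order. These conditions do not give a global bound on the number of phases.

**Comparison with switching bounds in control.** The closest result we know is that of Margaliot and Branicky (2009). For planar bilinear systems with an invariant proper cone, every reachable *vector* is reachable with four constant pieces. We require symmetric generators, but match an entire second moment and both exposures with three pieces. Krener and Schättler (1989) describe reachable sets in low dimensions for small times; our bound holds for every duration. For the related time-optimal problem on $SO(3)$, Boscain and Chitour (2005) show that the switch count is unbounded as the control weakens. They too reduce to a two-dimensional quotient.

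**Classical tools.** Our coordinates are those of the hyperboloid model of positive definite matrices. Comparing planar trajectories through Green's theorem is standard (Sussmann, 1987), as are second-order tests that move switching points (Agrachev and Gamkrelidze, 1990). The finite-step expansion is backward error analysis, applied to minibatch order by Smith et al. (2021).

## 3 Model and straight-line coordinates

**Schedules and risk.** Two sources have symmetric generators $G_A,G_B\succeq0$. A schedule is a measurable function $p:[0,B]\to[0,1]$, fixed before the initial error is drawn, and

$$\dot e=-G(p(t))e,\qquad G(p)=pG_A+(1-p)G_B .$$

Its *exposures* are $t_A=\int_0^B p\,dt$ and $t_B=B-t_A$. A *phase* is an interval of constant $p$, and it is *pure* if $p\in\{0,1\}$.

Let $\Sigma(t)=\mathbb E[e(t)e(t)^\top]$ and $S=\Sigma(0)$. The risk is $\mathcal R=\frac12\operatorname{tr}(Q\Sigma(B))$, where $Q\succeq0$. Its infima over static, at most $n$-phase, and all schedules are $\mathcal R^*_{\rm stat}$, $\mathcal R^*_n$ and $\mathcal R^*_{\rm all}$.

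**The mirror family.** For $0<\phi<\pi/2$ put $c=\cos\phi$, $s=\sin\phi$, $a=(1+c)/2$ and $d=(1-c)/2$. In the bisector basis, the family of Anonymous (2026) is

$$G(p)=\begin{pmatrix}\rho+a&(1-2p)s/2\\(1-2p)s/2&\rho+d\end{pmatrix},\qquad S=\operatorname{diag}(1,\varepsilon),\qquad Q=I,\tag{1}$$

with $\rho,\varepsilon\ge0$. Their Proposition 1 shows by Jensen's inequality that $p=1/2$ is the best static weight, with

$$\mathcal R^*_{\rm stat}=\tfrac12\big(e^{-2(\rho+a)B}+\varepsilon e^{-2(\rho+d)B}\big).$$

For $B>0$ this minimizer is unique, since the inequality is strict when $G(p)$ is not diagonal. Write $\varepsilon_{\rm crit}=e^{-2cB}$ and $r=\varepsilon/\varepsilon_{\rm crit}$.

**Coordinates.** For $x\in\mathbb R^2$ let $J(x)=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}$. For any planar sources and $S\succ0$, write

$$G(p)=\tfrac12\big(\tau(p)I+J(x(p))\big),\qquad \Sigma=\sqrt{\det\Sigma}\,\big(TI-J(m)\big),\qquad T=\sqrt{1+|m|^2}.$$

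The point $m=(Y,\xi)$ records the shape of the error. The origin corresponds to isotropic error.

**Lemma 1 (Phases are straight segments).** *Almost everywhere,*

$$\frac{d}{dt}\log\sqrt{\det\Sigma}=-\tau(p),\qquad \dot m=T\,x(p),\qquad \dot T=m\cdot x(p).\tag{2}$$

*Proof.* We have $\dot\Sigma=-G\Sigma-\Sigma G$. Liouville's formula gives the first identity. The other two follow from $J(x)J(m)+J(m)J(x)=2(x\cdot m)I$. ∎

For mirror sources, $\tau=1+2\rho$ and $x(p)=(c,(1-2p)s)$. Schedules therefore correspond exactly to graphs $\xi(Y)$ with $|\xi'|\le k:=\tan\phi$, and pure phases have slope $\pm k$. The duration of a graph is

$$\int\frac{dY}{c\sqrt{1+Y^2+\xi(Y)^2}}.\tag{3}$$

Thus a graph that stays farther from the $Y$-axis is traversed faster. For $Q=I$,

$$\mathcal R=\sqrt{\det S}\;e^{-(1+2\rho)B}\sqrt{1+|m(B)|^2},\tag{4}$$

so the aim is to finish close to the origin. Finally, $y=\operatorname{arsinh}Y$ satisfies

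$$\dot y=c\sqrt{1+\xi^2/(1+Y^2)}\ \ge\ c.\tag{5}$$

## 4 The global optimum at every budget

For $\varepsilon\ge1$, balance is already known to be optimal at every budget. For $0<\varepsilon<1$, put $\ell=(1-\varepsilon)/(4c\sqrt\varepsilon)$ and

$$B_{\rm iso}=\log\frac{\sqrt\varepsilon\,\big[1+2s^2\ell\big(\ell+\sqrt{1+\ell^2}\big)\big]}{d+a\varepsilon},\qquad B_{\rm stop}=\frac{\log(1/\varepsilon)}{2c}.\tag{6}$$

Set both to $+\infty$ when $\varepsilon=0$. The second budget is the known boundary. The first will be the least work needed to make the error isotropic.

**Theorem 2 (Exact all-schedule optimum).** *In the family (1), let $0\le\varepsilon<1$ and $B>0$. Then $\mathcal R^*_{\rm all}=\mathcal R^*_2$, with the following values.*

*(i) Suppose $B\le B_{\rm iso}$. Put $\theta=c(1-\varepsilon)/(1+\varepsilon)$, and let $\delta$ be the unique solution in $(0,B)$ of*

$$\sinh\delta+\theta\cosh\delta=\theta\cosh\tfrac{B+\delta}{2}.\tag{7}$$

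*It is optimal to train on one source for $(B-\delta)/2$ and then on the other for $(B+\delta)/2$. The risk is*

$$\tfrac{1+\varepsilon}{2}\,e^{-(1+2\rho)B}\Big[c^2(\cosh B-\theta\sinh B)+s^2\big(\cosh\delta+\theta\sinh\delta-2\theta\sinh\tfrac{B+\delta}2\big)\Big].\tag{8}$$

*(ii) If $B_{\rm iso}\le B\le B_{\rm stop}$, the optimal risk is $\sqrt\varepsilon\,e^{-(1+2\rho)B}$. Two phases with complementary weights $p$ and $1-p$ attain it.*

*(iii) If $B\ge B_{\rm stop}$, balance is optimal.*

Part (iii) is due to Anonymous (2026). We include the short argument that these coordinates give.

*Proof.* First let $\varepsilon>0$ and $L=\frac12\log(1/\varepsilon)$. Every path starts at $(Y_0,0)$, where $Y_0=-\sinh L$.

**The fastest path is a tent.** Consider a path ending at $m_1=(Y_1,\xi_1)$. By reflection we may take $\xi_1\ge0$. The slope bound gives

$$|\xi(Y)|\le\min\{k(Y-Y_0),\ \xi_1+k(Y_1-Y)\}.$$

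The right side is itself an admissible graph with the same endpoints. It consists of at most two pure phases, and we call it the *tent*. By (3), its duration $t_{\min}(m_1)$ is the least possible. The function $t_{\min}$ is continuous on the convex wedge $0\le\xi\le k(Y-Y_0)$, which contains the origin. Appendix A computes $t_{\min}(0)=B_{\rm iso}$.

**Short budgets.** Suppose $B\le B_{\rm iso}$, and let a schedule of duration $B$ end at $m_1$. Then

$$t_{\min}(m_1)\le B\le t_{\min}(0).$$

Hence $t_{\min}(\lambda m_1)=B$ for some $\lambda\in[0,1]$. The tent to $\lambda m_1$ uses exactly the budget, and by (4) its risk is no larger. It remains to optimize one switch time. Appendix A does so and obtains (7) and (8).

**Intermediate budgets.** Multiply the height of the tent ending at the origin by $\lambda\in[0,1]$. The resulting path has slopes $\pm\lambda k$. Its duration varies continuously from $B_{\rm stop}$ at $\lambda=0$ down to $B_{\rm iso}$ at $\lambda=1$. Each budget in between therefore admits a two-phase schedule with $m(B)=0$, which minimizes (4).

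**Long budgets.** If $cB\ge L$, then (5) gives $Y(B)\ge\sinh(cB-L)\ge0$. Balance attains equality with $\xi(B)=0$.

**The case $\varepsilon=0$.** Risk is Lipschitz in $\varepsilon$, uniformly over schedules, and $B_{\rm iso}\to\infty$ as $\varepsilon\downarrow0$. Part (i) passes to the limit. ∎

**Corollary 3 (The full attainment interval).** *In (1), fix $B>0$ and let $\varepsilon_{\rm iso}$ be the unique solution of $B_{\rm iso}(\varepsilon)=B$. The optimal gain $\mathcal R^*_{\rm stat}/\mathcal R^*_{\rm all}$ equals $(1+r)/(2\sqrt r)$ if and only if*

$$\varepsilon_{\rm iso}\,e^{2cB}\le r\le1.$$

*Proof.* By (4), this gain is attained exactly when $m(B)=0$ is feasible. By the preceding proof, this means $B_{\rm iso}\le B\le B_{\rm stop}$. Appendix A shows that $B_{\rm iso}$ decreases strictly from $\infty$ to $0$ on $(0,1)$. ∎

The table compares evaluations of these formulas with the earlier bounds.

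| Quantity | Anonymous (2026) | Exact answer, rounded |
|---|---|---|
| Attainment interval for $r$ at $45^\circ$, $B=2$ | contains $[7/8,1]$ | $[0.78,1]$ |
| Optimal gain at $45^\circ$, $B=4$, $\varepsilon=0$ | between 1.89 and 3.23 | 1.89 |
| Optimal gain at $65^\circ$, $B=8$, $\varepsilon=0$ | between 25.46 and 101.40 | 25.46 |

In the last two rows, the numerical candidates were optimal to the reported precision. The slack was in the ceiling.

## 5 Which parts of the solution survive without symmetry?

The tent argument uses equal source traces and an initial moment on the axis. With unequal traces, the determinant depends on the exposures, so a replacement schedule must account for them too. One additional phase is enough.

**Theorem 4 (Three-phase normal form).** *Let $G_A,G_B,S$ be arbitrary positive semidefinite $2\times2$ matrices. For every measurable schedule there is a schedule with at most three phases that has the same exposures $t_A,t_B$ and the same final second moment $\Sigma(B)$. In particular, $\mathcal R^*_{\rm all}=\mathcal R^*_3$ for every $Q\succeq0$ and every budget.*

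Global scheduling in the plane thus reduces to optimizing three weights and two switch times. This remains true under any constraint on the total use of each source.

**Why a fourth phase is unnecessary.** By (2), the exposures are encoded in the line integral $\int dm/T$. Among paths with the given endpoints and integral, choose one whose directions span the smallest angle. First-order conditions force it either to have at most three sides or to zigzag between its two extreme directions. A second-order calculation shows that any zigzag with four or more sides can be made narrower. Appendix B gives the proof.

**Proposition 5 (When the third phase is needed).** *Take the mirror generators in (1). If at least one of $S,Q\succeq0$ is diagonal, then $\mathcal R^*_2=\mathcal R^*_{\rm all}$. For every $\phi$ and $\rho$, there are $S,Q\succ0$ and a budget for which $\mathcal R^*_2>\mathcal R^*_{\rm all}$.*

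**Cross moments: the matching coefficient.** Give $S$ in (1) an off-diagonal entry $\chi$. Theorem 8 of Anonymous (2026) bounds the reoptimized advantage by $\frac12\chi^2e^{-2(\rho+d)B}$ when $\varepsilon-\chi^2\ge\varepsilon_{\rm crit}$. We replace $\frac12$ by the exact leading coefficient.

**Proposition 6 (Sharp cross-moment gain).** *Keep the mirror generators and $Q=I$, and fix $B>0$ and $\varepsilon>\varepsilon_{\rm crit}$. Put $b=cB$ and*

$$D=\varepsilon(be^b-\sinh b)+\sinh b-be^{-b}>0.$$

*For $S=\begin{pmatrix}1&\chi\\\chi&\varepsilon\end{pmatrix}$ and $\chi\to0$,*

$$\mathcal R^*_{\rm stat}-\mathcal R^*_{\rm all}=\frac{(b\cosh b-\sinh b)(\varepsilon-\varepsilon_{\rm crit})}{(1+\varepsilon)D}\,\chi^2e^{-2(\rho+d)B}+O(|\chi|^3).$$

At $45^\circ$, $B=2$ and $r=2$, the coefficient is about $0.0295$, roughly one seventeenth of the earlier bound. For $\chi=0.05\sqrt\varepsilon$ the leading term gives an excess gain of $9.8\times10^{-3}\%$. Their numerical search found $9.70\times10^{-3}\%$.

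**A third dimension: no bounded phase count.** Consider

$$G(p)=\begin{pmatrix}1&z&0\\z&3&z\\0&z&4\end{pmatrix},\quad z=(1-2p)h,\qquad S=\operatorname{diag}(0,1,0),\quad Q=I.\tag{9}$$

As in (1), a reflection exchanges the sources, their diagonals agree, and $S$ and $Q$ are diagonal.

**Theorem 7 (Linearly many phases in dimension three).** *For every sufficiently small $h>0$ in (9), there are $C,\Lambda>0$ such that, for all $B>0$ and $n\ge1$,*

$$\mathcal R^*_n\ge4^{-n}\,\mathcal R^*_{\rm stat},\qquad \mathcal R^*_{\rm all}\le Ce^{-\Lambda B}\,\mathcal R^*_{\rm stat}.$$

*Any schedule within a factor $e^{o(B)}$ of the optimum therefore has at least $(\Lambda/\log4-o(1))B$ phases.*

An invariant cone keeps the error away from the fastest eigendirection, so each constant phase gains only a bounded factor. Sustained oscillation, however, raises the decay rate of the middle mode.

## 6 The boundary under finite steps and stochastic training

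Return to (1), and take $N=B/\eta$ gradient steps of size $\eta$. Anonymous (2026) consider population gradients and three Gaussian sampling rules: stratified batches, one source draw per example, and one source draw per batch. For $r\ge1$, their Proposition 15 bounds the advantage of scheduling by $O(\eta)$. Their two-phase candidates gain far less, which raises the question of whether the order of this bound can be improved. It cannot.

**Theorem 8 (First-order gain from finite steps).** *Fix the family (1), any $\varepsilon\ge0$ and $B>0$. Use population gradients, or any of the three sampling rules with fixed batch size and no label noise. Let $\eta\to0$ with $N$ even. Alternating the pure sources at every step gives*

$$\frac{\mathcal R^*_{{\rm stat},\eta}}{\mathcal R_{{\rm alt},\eta}}\ge1+\frac{\eta B\sin^2\phi}{4}-o(\eta).$$

*For population gradients and $\varepsilon\ge\varepsilon_{\rm crit}$, this coefficient is optimal over all weight sequences:*

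$$\frac{\mathcal R^*_{{\rm stat},\eta}}{\mathcal R^*_{{\rm all},\eta}}=1+\frac{\eta B\sin^2\phi}{4}+o(\eta).$$

Thus every fixed point of the flow's no-benefit region admits a strictly useful schedule once the step is small enough. At $45^\circ$, $B=2$, $r=1$ and $\eta=1/320$, the leading excess gain is $0.078\%$. This is about 94 times the population-gradient gain reported for the two-phase library.

## 7 Compute interpretation and limitations

In the mirror flow model, additional phases save no work at any target loss, because two phases are optimal at every budget. Three phases play the same role for every planar pair. In (9), a fixed number of phases has the same asymptotic work-to-target as static mixing, while unrestricted schedules reduce it by a factor of at least $1+\Lambda/6$. This saving is small: our construction has $\Lambda=h^2/20+O(h^3)$.

All results concern two sources, a shared optimum, precommitted schedules and free switching. The replacement in Theorem 4 depends on $S$ and need not reproduce the transition matrix. Theorem 7 uses a rank-one initial moment. For sampled gradients, we give a lower bound on the first-order coefficient and do not determine its optimal value.

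## AI use statement

This paper was written by an AI system. No code was run. Decimal values are either quoted from Anonymous (2026) or are evaluations of the stated formulas, and no proof depends on them.

## Proof navigation

| Claim | Method and location |
|---|---|
| Theorem 2, Corollary 3 | Tent comparison in Section 4; formulas in Appendix A |
| Theorem 4 | Narrowest equivalent path; Appendix B |
| Propositions 5 and 6 | Duration bounds and a static expansion; Appendix C |
| Theorem 7 | Invariant cone and Floquet perturbation; Appendix D |
| Theorem 8 | Two-step expansion and a determinant bound; Appendix E |

## A Formulas for two pure phases

A pure phase has unit direction $e_\pm=(c,\pm s)$. By (2), a phase of length $t$ in direction $e$ multiplies $T\pm m\cdot e$ by $e^{\pm t}$. It leaves the perpendicular component of $m$ fixed.

**Time to isotropy.** Since $\sinh L=2c\ell$, the tent to the origin has its corner at $(-c\ell,s\ell)$. On the first side, $T+m\cdot e_+$ goes from

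$$\cosh L-c\sinh L=(d+a\varepsilon)/\sqrt\varepsilon\qquad\text{to}\qquad\sqrt{1+\ell^2}-\ell+2s^2\ell.$$

On the second side, $T+m\cdot e_-$ goes from $\sqrt{1+\ell^2}-\ell$ to $1$. The product of the two ratios is $e^{B_{\rm iso}}$, as defined in (6).

This tent is a fixed polygon dilated by $\sinh L$. Its duration $\int|dm|/\sqrt{1+|m|^2}$ increases strictly from $0$ to $\infty$ with the dilation. Hence $B_{\rm iso}$ decreases strictly in $\varepsilon$.

**The best switch.** Run $e_+$ for time $t_1$ and then $e_-$ for time $t_2$. Put $T_0=\cosh L$, so that $\theta=c\tanh L$. Using $e_-=\cos2\phi\,e_++\sin2\phi\,(s,-c)$, we find

$$\frac{T(B)}{T_0}=\cosh t_2\,(\cosh t_1-\theta\sinh t_1)+\sinh t_2\,\big[\cos2\phi\,(\sinh t_1-\theta\cosh t_1)-2\theta s^2\big].$$

Set $\delta=t_2-t_1\in[-B,B]$. The addition formulas turn the right side into the bracket in (8), and $\sqrt\varepsilon\,T_0=(1+\varepsilon)/2$ gives the prefactor.

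The derivative of that bracket is $s^2f(\delta)$, where

$$f(\delta)=\sinh\delta+\theta\cosh\delta-\theta\cosh\tfrac{B+\delta}2.$$

For $-B\le\delta\le0$ we have $f(\delta)\le\theta\big(e^\delta-\cosh\frac{B+\delta}2\big)<0$, whereas $f(B)=\sinh B>0$. At any zero of $f$,

$$f'(\delta)>\cosh\delta+\theta\sinh\delta-\theta\cosh\tfrac{B+\delta}2=(1-\theta)e^{-\delta}>0.$$

So the zero is unique, lies in $(0,B)$, and minimizes the risk. ∎

## B Proof of the three-phase normal form

We first record a calculation on a single segment. For $\mu\in\mathbb R^2$ put

$$H(m)=\frac{\mu\cdot m}{T(m)},\qquad g(m)=\frac{\mu\cdot m}{T(m)^3}.$$

**Lemma 9 (Segment identities).** *Consider a segment from $m_1$ to $m_2\ne m_1$, with unit direction $e$ and arclength $l$. There is $\omega>0$, smooth in the endpoints and independent of $\mu$, such that*

$$\int g\,dl=\omega\,\big(H(m_1)+H(m_2)\big).\tag{10}$$

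*If moreover $H(m_2)=-H(m_1)=\kappa\ne0$, then:*

*(a) $\partial_eH(m_i)=\kappa/(\omega T(m_i)^2)$ for $i=1,2$;*

*(b) $\partial_eH(m)$ has the sign of $\kappa$ at every $m\in\mathbb R^2$ with $|H(m)|=|\kappa|$.*

*Proof.* Let $m_*$ be the point of the line closest to the origin, and let $T_*=T(m_*)$. Parametrize the line by $m=m_*+T_*\tan\alpha\,e$, with $|\alpha|<\pi/2$. Then

$$T=\frac{T_*}{\cos\alpha},\qquad \frac{d\alpha}{dl}=\frac{T_*}{T^2},\qquad H=\frac{\mu\cdot m_*}{T_*}\cos\alpha+(\mu\cdot e)\sin\alpha,\qquad g\,dl=\frac{H\,d\alpha}{T_*}.$$

Let the segment correspond to $[\bar\alpha-\beta,\bar\alpha+\beta]$. Integrating the sinusoid $H$ gives (10) with $\omega=\tan\beta/T_*$.

Under the additional hypothesis, $H=\kappa\sin(\alpha-\bar\alpha)/\sin\beta$ on the line. Differentiating gives (a). Comparing the coefficients of $\sin\alpha$ gives

$$\frac{\mu\cdot e}{\kappa}=\frac{\cos\bar\alpha}{\sin\beta}>1,$$

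because $|\bar\alpha|+\beta<\pi/2$. At any point of the plane, $T\,\partial_eH=\mu\cdot e-H\,(m\cdot e)/T$ and $|m\cdot e|<T$. This proves (b). ∎

**Step 1: reduction to paths.** The parameters of three-phase schedules with given exposures form a compact set. By approximating $S$, we may therefore assume $S\succ0$.

If $x_A=x(1)$ and $x_B=x(0)$ are linearly dependent, the generators commute and the exposure-matched static schedule works. Otherwise they span a convex cone of opening less than $\pi$. By (2), the path $\gamma$ of a schedule satisfies

$$V(\gamma):=\int_\gamma\frac{dm}{T}=t_Ax_A+t_Bx_B.$$

Hence $V$ determines both exposures, and with them $B$ and $\det\Sigma(B)$. Conversely, every segment with direction in the cone is traced by one phase.

Call two paths with directions in the cone *equivalent* if they have the same endpoints and the same $V$. It suffices to find an equivalent polygon with at most three sides.

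**Step 2: a narrowest equivalent path.** The paths are uniformly Lipschitz graphs over the bisector of the cone. Uniform convergence of such graphs implies weak-* convergence of their slopes, so $V$ is continuous. By Arzelà–Ascoli, some equivalent path $\gamma$ has its directions in a closed subcone of least possible opening. If that opening is zero, $\gamma$ is a segment and we are done.

Otherwise rotate coordinates so that the subcone consists of the slopes $[-k,k]$. In this appendix $k>0$ is arbitrary, and the rotation does not change $T$. Let $\mathcal P$ be the convex set of $k$-Lipschitz graphs with the endpoints of $\gamma$.

Call $\zeta\in\mathcal P$ *strict* if $\|\zeta'\|_\infty<k$. The chord $\zeta_0$ between the endpoints is strict, since otherwise $\gamma$ would be straight. Any convex combination that gives positive weight to a strict graph is strict. Minimality says:

$$\text{no strict }\zeta\in\mathcal P\text{ has }V(\zeta)=V(\gamma).\tag{11}$$

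**Step 3: a switching function.** For a variation $v$ vanishing at both endpoints, integration by parts gives

$$DV_\gamma[v]=\int\frac{(-\xi,\,Y)}{T^3}\,v\,dY.$$

The set $\{DV_\gamma[\zeta-\gamma]:\zeta\in\mathcal P\}\subset\mathbb R^2$ is convex and contains $0$. We claim that $0$ is not an interior point.

If it were, we could choose $\zeta_1,\zeta_2,\zeta_3$ whose images form a triangle with $0$ in its interior. Moving them slightly toward $\zeta_0$ makes them strict. The smooth map

$$(\lambda_1,\lambda_2,\lambda_3)\mapsto V\Big(\gamma+\sum_i\lambda_i(\zeta_i-\gamma)\Big)$$

then has rank two at $0$, with kernel spanned by a vector of positive entries. Its level curve through $0$ contains arbitrarily small points with all $\lambda_i>0$. This contradicts (11).

Consequently there is $\nu\ne0$ such that $F=\nu\cdot V$ satisfies $DF_\gamma[\zeta-\gamma]\le0$ on $\mathcal P$. Define $H$ and $g$ using $\mu=(\nu_2,-\nu_1)$. If $\psi'=-g$ along $\gamma$, then

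$$DF_\gamma[v]=\int gv\,dY=\int\psi v'\,dY.$$

So $\gamma'$ maximizes $\int\psi\zeta'$ subject to $|\zeta'|\le k$ and a fixed value of $\int\zeta'$. Such a maximizer equals $k$ where $\psi$ exceeds some level and $-k$ where $\psi$ is below it. Absorbing that level into the $C^1$ function $\psi$, we obtain

$$\gamma'=k\operatorname{sign}\psi\quad\text{almost everywhere on }\{\psi\ne0\}.\tag{12}$$

**Step 4: the possible shapes.** An *excursion* is an interval on whose interior $\psi\ne0$ and at both of whose ends $\psi=0$.

If there is no excursion, the zero set of $\psi$ is empty, a point, or an interval. On such an interval $\mu\cdot m=0$, so $\gamma$ is straight there. By (12), it is also straight on each of the at most two remaining intervals. Then $\gamma$ has at most three sides.

Suppose there is an excursion. The path is straight on it and $\int g\,dl=0$. By (10), $H$ has opposite values at its ends. These values are nonzero, since otherwise the affine function $\mu\cdot m$ would vanish on the whole segment, and so would $\psi$. Both ends are therefore simple zeros of $\psi$.

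The same argument applies to any adjacent excursion, with the same endpoint value of $|H|$. Since $H$ is Lipschitz along $\gamma$, these excursions have lengths bounded below. Continuing in both directions shows that $\gamma$ is a finite polygon with slopes alternating between $k$ and $-k$.

It remains to exclude four or more sides. Let $e_\pm$ be the unit vectors of slopes $\pm k$. After a reflection if necessary, four consecutive sides have directions $e_+,e_-,e_+,e_-$, with corners $m_1,m_2,m_3$. At $m_1$ the function $\psi$ decreases through zero, so

$$H(m_1)=-H(m_2)=H(m_3)=\kappa>0.$$

**Step 5: a positive second variation.** Move the three corners to

$$m_1+ue_+,\qquad m_2+ue_++we_-,\qquad m_3+we_-.$$

For small $u,w$ this preserves all side directions and gives a path $\gamma_{u,w}\in\mathcal P$. By Green's theorem, $F$ changes by the signed integral of $g$ over the swept region.

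Put $\sigma=2k/(1+k^2)$, and let $\omega_1,\omega_2$ be the constants in (10) for the two middle sides. With all quantities evaluated at the moved corners,

$$F_u=\sigma\omega_1\big(H(m_1)+H(m_2)\big),\qquad F_w=-\sigma\omega_2\big(H(m_2)+H(m_3)\big).\tag{13}$$

Both vanish at $(0,0)$. Write $\partial_\pm=\partial_{e_\pm}$ and $M=\sigma\kappa/T(m_2)^2>0$. Applying Lemma 9 to the two middle sides gives, at $(0,0)$,

$$\begin{aligned}
F_{uu}&=\sigma\omega_1\big(\partial_+H(m_1)+\partial_+H(m_2)\big)>M\,\omega_1/\omega_2,\\
F_{ww}&=-\sigma\omega_2\big(\partial_-H(m_2)+\partial_-H(m_3)\big)>M\,\omega_2/\omega_1,\\
F_{uw}&=\sigma\omega_1\,\partial_-H(m_2)=-M.
\end{aligned}$$

Here part (a) evaluates the terms at $m_2$, and part (b) gives the signs at $m_1$ and $m_3$. Thus $F_{uu}F_{ww}>F_{uw}^2$, and $(0,0)$ is a strict local minimum of $F(\gamma_{u,w})$.

**Step 6: narrowing the path.** Consider the polygons $(1-\lambda)\gamma_{u,w}+\lambda\zeta_0$. Their corners, and hence $V$, depend smoothly on $(u,w,\lambda)$. At the origin, (12) gives

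$$F_\lambda=\int\psi\,(\zeta_0'-\gamma')\,dY<0.$$

Formula (13) holds for every choice of $\mu$. Therefore $V_u=V_w=0$ would force $m_1/T(m_1)=m_3/T(m_3)$. This is impossible, because $m\mapsto m/T(m)$ is injective and $m_1\ne m_3$. Since $F_u=F_w=0$, the other component $E=\nu^\perp\cdot V$ has a nonzero derivative in $u$ or in $w$. Say $E_w\ne0$; the other case is symmetric.

By the implicit function theorem, we can solve $E=E(\gamma)$ for $w=w(u,\lambda)$. Let $f(u,\lambda)$ be the resulting value of $F-F(\gamma)$. Step 5 gives $f(u_0,0)>0$ for a small $u_0>0$. Also $f(0,0)=0$ and $f_\lambda(0,0)=F_\lambda<0$. For small $\lambda>0$ we therefore have

$$f(0,\lambda)<0<f(u_0,\lambda).$$

Some intermediate $u$ has $f(u,\lambda)=0$. The corresponding path is strict and has the same $V$ as $\gamma$, contradicting (11). Hence $\gamma$ has at most three sides. ∎

## C Alignment and cross moments

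**Proof of Proposition 5.** Let $S\succ0$ be diagonal, and consider a path from $(Y_0,0)$ to $(Y_1,\xi_1)$ with $\xi_1\ge0$. Its height $|\xi|$ is at most that of the tent and at least $\max\{0,\xi_1-k(Y_1-Y)\}$. Both bounds are admissible paths with at most two sides.

By (3), the duration of the given path lies between theirs. The admissible corners of two-sided paths form a parallelogram, so moving one corner to the other realizes every intermediate duration. This matches $m(B)$ and $B$, and hence $\Sigma(B)$.

Singular diagonal $S$ follows by continuity. Reversing a schedule transposes its transition matrix, which exchanges the roles of $S$ and $Q$ (Anonymous, 2026, Appendix D). This covers diagonal $Q$.

For the second claim, take $m_0=(0,1)$ and $m_1=(3/k,1)$, and set

$$S=T(m_0)I-J(m_0),\qquad Q=\big(T(m_1)I-J(m_1)\big)^{-1}.$$

Every admissible graph from $m_0$ to $m_1$ satisfies

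$$|\xi(Y)|\ge\xi_*(Y):=\max\{1-kY,\ 0,\ kY-2\}.$$

Let $B$ be the duration of $\xi_*$. By (3), every other graph between these points takes strictly less time. The arithmetic–geometric mean inequality gives $\mathcal R\ge e^{-(1+2\rho)B}$, with equality exactly when $m(B)=m_1$. So the three-sided graph $\xi_*$ is the only optimal path. The two-phase infimum is attained by compactness, and is therefore strictly larger. ∎

**Proof of Proposition 6.** Put $\Delta=\sqrt{\varepsilon-\chi^2}$, so that $2\Delta\,m(0)=(\varepsilon-1,-2\chi)$. Write $\widehat{\mathcal R}=2e^{(1+2\rho)B}\mathcal R$, and let $R_0=(1+\varepsilon)\cosh b+(\varepsilon-1)\sinh b$.

For small $\chi$ we have $y(0)+b>0$. By (4) and (5), every schedule satisfies

$$\widehat{\mathcal R}\ge2\Delta\cosh(y(0)+b)=\sqrt{(1+\varepsilon)^2-4\chi^2}\,\cosh b+(\varepsilon-1)\sinh b.$$

Now run the pure source that moves $\xi$ toward zero, and switch to balance when $\xi=0$. The first phase lasts $O(|\chi|)$, and $\dot y-c=O(\chi^2)$ during it. This schedule meets the bound up to $O(|\chi|^3)$, so

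$$\widehat{\mathcal R}^*_{\rm all}=R_0-\frac{2\chi^2\cosh b}{1+\varepsilon}+O(|\chi|^3).$$

For a static weight, put $w=(1-2p)s$ and $\omega=\sqrt{c^2+w^2}$. Solving (2) gives

$$\begin{aligned}
\widehat{\mathcal R}&=(1+\varepsilon)\cosh(\omega B)+\big[(\varepsilon-1)c-2\chi w\big]\frac{\sinh(\omega B)}{\omega}\\
&=R_0+\frac{Dw^2}{2c^2}-\frac{2\chi w\sinh b}{c}+O(w^4+|\chi w^3|).
\end{aligned}$$

At $\chi=0$ the unique minimizer is $w=0$, so the perturbed minimizers tend to zero. Since $D>0$,

$$\widehat{\mathcal R}^*_{\rm stat}=R_0-\frac{2\chi^2\sinh^2b}{D}+O(\chi^4).$$

Subtract the two expansions and use

$$D\cosh b-(1+\varepsilon)\sinh^2b=e^b(b\cosh b-\sinh b)(\varepsilon-e^{-2b}),$$

together with $e^{b-(1+2\rho)B}=e^{-2(\rho+d)B}$. ∎

## D The obstruction in dimension three

For small $h$, both sources in (9) are positive definite. Jensen's inequality gives $(e^{-2BG(p)})_{22}\ge e^{-6B}$, with equality at balance. Thus $\mathcal R^*_{\rm stat}=\frac12e^{-6B}$, and we may take $e(0)=(0,1,0)$.

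**Each phase gains at most a factor four.** We adapt the slow-column identity of Anonymous (2026, Lemma 4). For $W=e_1^2+e_2^2-e_3^2$ and $|z|\le1$,

$$\tfrac12\dot W=-4W+3e_1^2-2ze_1e_2+e_2^2\ge-4W.$$

So $W$ stays positive, and the error always makes an angle of at least $45^\circ$ with the third axis.

For small $h$, the top eigenline of every $G(p)$ lies within $15^\circ$ of that axis. The projection of $e$ onto the other two eigenvectors therefore has norm at least $|e|\sin30^\circ=|e|/2$.

The matrix $G(p)-3I$ has a negative eigenvalue, a positive eigenvalue, and determinant $z^2\ge0$. Its middle eigenvalue is therefore nonpositive. Hence a phase of length $t$ multiplies $|e|$ by at least $\frac12e^{-3t}$. Multiplying over $n$ phases and squaring proves the first inequality.

**Oscillation raises the middle rate.** Take $z(t)=h\cos2t$, which has period $\pi$. At $h=0$ the Floquet multipliers $e^{-\pi},e^{-3\pi},e^{-4\pi}$ are simple. They and their eigenvectors are therefore analytic in small $h$.

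Write the middle solution as $e^{-\lambda t}f(t)$, where $f=(0,1,0)+hf^{(1)}+\cdots$ is periodic and $\lambda=3+h\lambda_1+h^2\lambda_2+\cdots$. At first order, the equation $\dot f=(\lambda-G)f$ gives $\lambda_1=0$ and

$$\dot f^{(1)}_1=2f^{(1)}_1-\cos2t,\qquad \dot f^{(1)}_3=-f^{(1)}_3-\cos2t.$$

The periodic solutions are

$$f^{(1)}_1=\frac{\cos2t-\sin2t}{4},\qquad f^{(1)}_3=-\frac{\cos2t+2\sin2t}{5}.$$

Averaging the second coordinate at second order gives

$$\lambda_2=\frac1\pi\int_0^\pi\cos2t\,\big(f^{(1)}_1+f^{(1)}_3\big)\,dt=\frac18-\frac1{10}=\frac1{40}.$$

**Removing the slow mode.** Let $q$ be the Floquet solution of $\dot q=Gq$ that is close to $e^t(1,0,0)$ on $[0,\pi]$. The product $q\cdot e$ is constant for every solution $e$. Consequently $q(t)^\perp$ is spanned by the two faster-decaying Floquet solutions.

With $P=\operatorname{diag}(1,-1,1)$ we have $G(t+\pi/2)=PG(t)P$. Simplicity of the multiplier shows that $Pq(t+\pi/2)$ is a constant multiple of $q(t)$. The first coordinate shows that the multiple is positive. Hence $q_2(0)q_2(\pi/2)\le0$, and $q_2(t_0)=0$ for some $t_0$.

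Under the schedule $z(t)=h\cos2(t+t_0)$, the initial error $(0,1,0)$ has no slow Floquet component. Its risk is therefore $O(e^{-2\lambda B})$. This proves the second inequality with

$$\Lambda=2(\lambda-3)=h^2/20+O(h^3)>0.\qquad∎$$

## E Finite-step gains

We use the exact moment recursions of Anonymous (2026, Eq. 31 and Proposition 14). Without label noise, a stratified batch of size $n_b$ acts by

$$\mathcal T_p\Sigma=(I-\eta G(p))\Sigma(I-\eta G(p))+\eta^2\mathcal V_p\Sigma,$$

where $\mathcal V_p=p\mathcal V_A+(1-p)\mathcal V_B$ and $\mathcal V_i\Sigma=\big(G_i\Sigma G_i+\operatorname{tr}(G_i\Sigma)G_i\big)/n_b$. Population gradients have $\mathcal V_p=0$.

The other two rules add a nonnegative multiple of $p(1-p)(G_A-G_B)\Sigma(G_A-G_B)$. All these maps preserve the semidefinite order. The extra term can therefore only raise static risks, and it vanishes on pure steps. It suffices to treat $\mathcal T_p$ and to allow every $p\in[0,1]$ in the static comparator.

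**Alternation.** Put $\mathcal L_X\Sigma=X\Sigma+\Sigma X^\top$. Uniformly in $p$,

$$\log\mathcal T_p=-\eta\mathcal L_{G(p)}-\eta^2\big(\tfrac12\mathcal L_{G(p)^2}-\mathcal V_p\big)+O(\eta^3).\tag{14}$$

Write $G_A=G_0+K$ and $G_B=G_0-K$. Then $G_0$ is diagonal, $K$ is off-diagonal, and $K^2=s^2I/4$. The Baker–Campbell–Hausdorff formula gives

$$\tfrac N2\log(\mathcal T_0\mathcal T_1)=N\log\mathcal T_{1/2}-\frac{\eta Bs^2}{4}\,\mathrm{Id}+\frac{\eta B}{2}\mathcal L_{[G_0,K]}+O(\eta^2).$$

The commutator term sends diagonal matrices to matrices with zero diagonal, and $e^{-t\mathcal L_{G_0}}$ preserves both classes. By Duhamel's formula, this term contributes nothing to the trace at first order. Hence

$$\mathcal R_{{\rm alt},\eta}=\big(1-\eta Bs^2/4\big)\,\mathcal R_\eta(1/2)+O(\eta^2),$$

where $\mathcal R_\eta(p)$ denotes static risk.

By (14), $\mathcal R_\eta(p)=\mathcal R_0(p)+\eta\,r_1(p)+O(\eta^2)$ uniformly in $p$, with $r_1$ continuous. Since $\mathcal R_0$ is uniquely minimized at $1/2$, the minimizers of $\mathcal R_\eta$ tend to $1/2$. It follows that $\min_p\mathcal R_\eta(p)=\mathcal R_\eta(1/2)-o(\eta)$, which proves the first assertion.

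**The matching bound for population gradients.** For small $\eta$, with $\tau=1+2\rho$ and $x=x(p)$,

$$I-\eta G(p)=\sqrt{D_p}\,\exp\big(-\tfrac12t_pJ(x)\big),$$

where

$$D_p=\Big(1-\frac{\eta\tau}2\Big)^2-\frac{\eta^2|x|^2}4,\qquad t_p=\frac2{|x|}\operatorname{artanh}\frac{\eta|x|}{2-\eta\tau}.$$

One step thus moves $m$ exactly as the flow does in time $t_p$, and multiplies $\sqrt{\det\Sigma}$ by $D_p$. Since $c\le|x|\le1$, we have

$$t_p\ge t_{1/2}\ge\eta,\qquad D_p\ge D_{1/2}-\eta^2s^2/4.$$

By (5), every weight sequence ends with $y\ge y(0)+Nct_{1/2}$. This lower bound is nonnegative when $\varepsilon\ge\varepsilon_{\rm crit}$, and balance attains it with $\xi=0$. So balance minimizes the final value of $T$, and every weight sequence satisfies

$$\mathcal R\ge\Big(1-\frac{\eta^2s^2}{4D_{1/2}}\Big)^N\mathcal R_\eta(1/2)\ge\Big(1-\frac{\eta Bs^2}4-O(\eta^2)\Big)\mathcal R^*_{{\rm stat},\eta}.$$

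Together with the alternating schedule, this proves the second assertion. ∎
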